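# A Graded Garden of Eden Gives Minimax Exploration in Factored MDPs of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many mistakes an agent must make while exploring a discounted factored Markov decision process (FMDP) along a single trajectory. Suppose that each of the $m$ variables has at most $m_f$ parents, and let $\beta=\log m_f/\log(1/\gamma)$. For fixed domain size, $m_f$ and $\gamma$, we prove that (i) the minimax number of $\epsilon$-mistakes is
$$\widetilde\Theta\Big(|A|\,\epsilon^{-2}\min\{m,\epsilon^{-\beta}\}^{\max\{0,\,1-2/\beta\}}\Big);$$
(ii) a greedy variant of the factored optimistic initial model attains this rate; (iii) with a simulator, $\widetilde O(|A|\epsilon^{-2})$ samples suffice for every $\beta$. Thus exploration has a phase transition at $\gamma^2m_f=1$, and simulation has none. We also show that the exponent can double when the action set is exponentially large. Complete proofs are in the appendices.

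## 1. Introduction

The factored optimistic initial model (FOIM) of Szita and Lőrincz [18] explores by believing that every state variable may move to a rewarding "Garden of Eden" value. Many exploration methods call a whole state unknown as soon as one of its components is poorly sampled. FOIM assigns its optimism to each variable separately, and the Eden rewards add up. This suggests that uncertainty about a variable should cost only as much as that variable matters.

The analysis in [18] does not use this possibility. Its Eden reward is proportional to the number of variables $m$, and its mistake bound to $m^4$. We ask: *does a larger FMDP really need more optimism and more mistakes? If not, what sets the price of exploration?*

A reward term depends on only boundedly many variables over a bounded horizon, but this does not settle the question. The optimal policy sees all variables and chooses one action for all of them, so the value function is not a sum of local terms.

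Our answer rests on the fact that $H$ actions carry only $H\log_2|A|$ bits. We show that this limits how strongly an optimal value function can react to many small model errors, even adversarial ones. As a result, a variable that reaches the reward after $h$ steps needs optimism of order $\gamma^{2h}$, although its influence is of order $\gamma^h$. There are about $m_f^h$ such variables per reward term, which gives the threshold $\gamma^2m_f=1$.

Section 2 fixes the notation and Section 3 reviews earlier work. Section 4 presents the two ingredients of the method. Section 5 contains the algorithm and the results, and Section 6 discusses their limits.

## 2. Basic concepts and notations

### 2.1. Factored structure

The state space is $\mathbf X=X_1\times\dots\times X_m$ with $|X_i|\le n$. The action set $A$ is finite, $|A|\ge2$, and $\gamma\in(0,1)$. Transitions and rewards have the form
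$$P(y\mid x,a)=\prod_{i=1}^mP_i\big(y[i]\mid x[\Gamma_i],a[i]\big),\qquad R(x,a)=\sum_{j=1}^J\rho_jR_j(x[Z_j],a).$$
Here $|\Gamma_i|\le m_f$, $1\le|Z_j|\le m_f$, $R_j\in[0,1]$, and the weights $\rho_j>0$ sum to one. A variable may have any number of children.

The symbol $a[i]$ is a known function of $a$. In the standard case $a[i]=a$. A pair $(x[\Gamma_i],a[i])$ is a *row* of variable $i$, and $N\le n^{m_f}|A|$ bounds the number of rows of each variable. As in [18], only the tables $P_i$ are unknown.

We write $pV$ for the mean of $V$ under a distribution $p$, and we set
$$\Delta(p,q)=\sum_y\frac{(p(y)-q(y))^2}{p(y)+q(y)},$$
with $0/0=0$. The notation $\widetilde O$ hides powers of the logarithms of its argument and of $1/\delta$.

### 2.2. Mistakes

The agent follows one infinite trajectory, without resets. Let $\mathbb E_t$ denote expectation given $x_0,a_0,\dots,x_t$, and let $V_t=\mathbb E_t\sum_{s\ge0}\gamma^sR(x_{t+s},a_{t+s})$. Following Kakade [9], step $t$ is an *$\epsilon$-mistake* if $V_t<V^*(x_t)-\epsilon$. Our benchmark is the true optimum $V^*$, whereas [18] uses the fixed point of an approximate planner. Throughout, $\epsilon,\delta\in(0,1)$.

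### 2.3. Cones

**Definition 2.1.** The *cones* of reward term $j$ are $C_{j,0}=Z_j$ and $C_{j,h+1}=\bigcup_{i\in C_{j,h}}\Gamma_i$. Their mean size is $g_h=\sum_j\rho_j|C_{j,h}|$.

Clearly $g_h\le\min\{m,m_f^{h+1}\}$. Let $H$ be the least positive integer with $H\gamma^H\le\epsilon(1-\gamma)^4/400$, so that $H=O\big(\frac1{1-\gamma}\log\frac2{\epsilon(1-\gamma)}\big)$. Define
$$U=\sum_{h<H}\gamma^{2h}g_h,\qquad W=\sum_{h<H}\gamma^hg_h .$$

## 3. Related literature

### 3.1. Reinforcement learning in FMDPs

**Mistake bounds.** Factored $E^3$ [10], factored interval estimation [17] and FOIM [18] come with bounds that grow polynomially in $m$.

**Regret bounds.** The episodic bounds of Osband and Van Roy [15] were improved by Tian, Qian and Sra [19] and by Chen, Hu, Li and Wang [2]. The last work also averages the reward terms. It obtains regret of order $\sqrt{mHNT}$ over $T$ steps with episode length $H$, up to logarithms. The resulting sample complexity is sharper than ours in the horizon, but it is at least linear in $m$.

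**Simulators.** Lu et al. [13] use each simulator call to sample several tables at once. In favorable cases, this replaces the sum of the table sizes by their maximum. Proposition 5.3 uses the same idea.

### 3.2. Learning on networks

Qu, Wierman and Li [16] exploit the decay of discounted influence with distance to learn localized policies, with convergence to an approximate stationary point. Zhang et al. [21] approach the global optimum of an entropy-regularized objective. The use of cones is familiar from this literature. There, each node has its own action, and the data are assumed to be sufficiently exploratory. We make no assumption of coverage, mixing or weak coupling.

## 4. Building blocks

### 4.1. The optimistic initial model

FOIM gives every row one fictitious transition to the Eden value. After $k$ real visits, the row leads to Eden with probability $1/(k+1)$. Estimation errors decay only like $k^{-1/2}$, but
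$$k^{-1/2}\le\theta+\frac1{4\theta k},$$
so an Eden reward of order $1/\theta$ keeps the model optimistic up to $\theta$. Lee and Oh [12] use this principle for minimax learning in flat MDPs.

### 4.2. Stability of optimal values

If all transition noise is drawn in advance, as in [14], an optimal value function becomes a maximum of sums of functions on cones.

**Definition 4.1.** A function $V:\mathbf X\to\mathbb R$ is an *envelope* if
$$V(x)=\max_{\pi\in\Pi}\mathbb E_\omega F(x,\pi(\omega),\omega),\qquad F(x,\mathbf a,\omega)=\sum_j\sum_{h<H}\rho_j\gamma^hf_{j,h}(x[C_{j,h}],\mathbf a,\omega).$$
Here $f_{j,h}\in[0,1]$, the random variable $\omega$ has finite range, and $\Pi$ is a nonempty set of maps from that range to $A^H$. Neither $\Pi$ nor the law of $\omega$ depends on $x$.

The following inequality is our main tool.

**Theorem 4.2.** *Let $\theta\in(0,1)$, $G=H^2\log(2|A|)$ and $\Lambda=18G\lceil\log_2(16GH/\theta^2)\rceil$. Take either*
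$$r_h=\Lambda\gamma^h/\theta\ \text{ for all }h,\qquad\text{or}\qquad r_h=W/\theta\ \text{ for all }h.$$
*Then for every envelope $V$ and all product distributions $p=\bigotimes p_i$ and $q=\bigotimes q_i$,*
$$|pV-qV|\le\theta+\sum_j\sum_{h<H}\rho_j\gamma^h\min\Big\{1,\ r_h\sum_{i\in C_{j,h}}\Delta(p_i,q_i)\Big\}.\tag{1}$$

The second choice of $r_h$ follows from a coupling. The first choice uses the limited number of action sequences, and it gains the extra factor $\gamma^h$.

## 5. Learning in FMDPs with a graded Garden of Eden

### 5.1. The algorithm

Let $k_{t,i}(x,a)$ be the number of visits before time $t$ to the row of variable $i$ selected by $(x,a)$. Let $\widehat P_t$ be the product of the empirical rows, with arbitrary fixed distributions in unvisited rows.

In the FOIM model, the expected number of Eden variables in a set $C$ is $\sum_{i\in C}1/(k_{t,i}+1)$. We pay the corresponding reward directly and leave the Eden value out of the dynamics. We also grade the reward by depth and cap it on each cone:
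$$b_t(x,a)=\sum_j\sum_{h<H}\rho_j\gamma^{h+1}\min\Big\{1,\ R_E^{(h)}\sum_{i\in C_{j,h}}\frac1{k_{t,i}(x,a)+1}\Big\}.\tag{2}$$

Set $\eta=\epsilon(1-\gamma)/10$ and $\theta=\eta(1-\gamma)/(16H)$. Of the two sequences in Theorem 4.2, choose the one that minimizes $\Psi=\sum_{h<H}\gamma^hr_hg_h$. Thus $\Psi=\min\{\Lambda U,W^2\}/\theta$. Finally, set
$$\zeta=\frac{\delta\eta}{2H\Psi},\qquad\kappa=4(n+3)\log\frac{12(n+2)N}{\zeta},\qquad R_E^{(h)}=\kappa r_h .$$

> **Algorithm 1 (graded FOIM).** For $t=0,1,2,\dots$:
> 1. Let $\widehat V_t,\widehat Q_t$ be the optimal value functions of the model $(\widehat P_t,R+b_t)$.
> 2. Take a greedy action $a_t$. It suffices that $\mathbb E_t\widehat Q_t(x_t,a_t)\ge\widehat V_t(x_t)-\eta/2$.
> 3. Observe $x_{t+1}$ and update one row of each variable.

### 5.2. Analysis

**Theorem 5.1.** *In every FMDP, with probability at least $1-\delta$, the number of $\epsilon$-mistakes of Algorithm 1 is*
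$$\widetilde O\left(\frac{nN\min\{U\log|A|,\ W^2\}}{\epsilon^2(1-\gamma)^8}\right).$$

Both $U$ and $W$ are bounded independently of $m$, so not even a factor $\log m$ is needed. On a $D$-dimensional grid, $U$ and $W$ are $O((1-\gamma)^{-D-1})$.

*Proof sketch.* The function $V^*$ is close to an envelope, so (1) shows that the model is nearly optimistic. The caps in (2) ensure that $\widehat V_t/H$ is also close to an envelope. Since (1) is deterministic, it applies to $\widehat V_t$ even though this function depends on the data. It controls both the model error and the effect of each update.

When $m$ is huge, some rows will be badly estimated. We therefore bound their total weight instead of taking a union bound over variables. Zamir et al. [20] use a related weighted accounting in flat MDPs. The details are in Appendix A.

### 5.3. The price of exploration

Fix $n,m_f\ge2$, $\gamma\in(0,1)$ and $\delta\le1/100$, and put $\beta=\log m_f/\log(1/\gamma)$. Let $\mathcal M(\epsilon,m,|A|)$ be the smallest mistake bound that some learner meets with probability $1-\delta$ in every FMDP with at most $m$ variables and $|A|$ actions.

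**Theorem 5.2.** *For all sufficiently small $\epsilon$, all $m\ge3$ and all $|A|\ge2$, up to factors polylogarithmic in $1/\epsilon$ and $|A|$,*
$$\mathcal M(\epsilon,m,|A|)\asymp\begin{cases}|A|\,\epsilon^{-2}&\text{if }\gamma^2m_f\le1,\\[2pt]|A|\min\{m^{1-2/\beta}\epsilon^{-2},\ \epsilon^{-\beta}\}&\text{if }\gamma^2m_f>1.\end{cases}$$
*Algorithm 1 attains this rate.*

The transition disappears if the learner may choose the states that it samples.

**Proposition 5.3.** *Given a simulator of $P$, a learner can use $\widetilde O\big(n^{m_f}|A|\,\epsilon^{-2}(1-\gamma)^{-6}\big)$ calls and return a policy whose expected loss from any fixed start state is at most $\epsilon$.*

Finally, the dependence on $\log|A|$ in Theorem 5.1 cannot be dropped, even for tables of constant size. Let $\mathcal M'(\epsilon,\nu)$ be the minimax bound for FMDPs with any number of variables, at most $2^\nu$ actions, and binary $a[i]$.

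**Theorem 5.4.** *Let $\gamma^2m_f\ge1$ and $\nu\ge1$. For all sufficiently small $\epsilon$, up to factors polylogarithmic in $1/\epsilon$,*
$$\epsilon^{-\beta}\min\{\sqrt\nu,\epsilon^{-\beta}\}\ \lesssim\ \mathcal M'(\epsilon,\nu)\ \lesssim\ \epsilon^{-\beta}\min\{\nu,\epsilon^{-\beta}\}.$$

These three results are proved in Appendix B.

## 6. Discussion

At a fixed discount, the cost of exploration is at most a sublinear power of $m$, and it stops growing at $m\approx\epsilon^{-\beta}$. The threshold $\gamma^2m_f=1$ has the form of the Kesten–Stigum condition for broadcasting on trees. Above it, the hard instances contain many rare situations that all feed into one reward. A simulator can activate them together, while an exploring agent must wait for each.

Our results concern the amount of experience. For fixed $n,m_f,|A|,\gamma,\epsilon$, sparse sampling [11] finds the action in step 2 with $O(m+J)$ arithmetic operations. Its cost is not polynomial in $1/\epsilon$ or $1/(1-\gamma)$.

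We have not optimized the dependence of Theorem 5.1 on $n$ and $1/(1-\gamma)$. Theorem 5.4 is tight when $\nu$ is polylogarithmic in $1/\epsilon$ and when $\nu\ge\epsilon^{-2\beta}$. Between these regimes it leaves a gap of at most $\sqrt\nu$.

## Appendix A. The proof of Theorem 5.1

### A.1. General lemmas

We use the standard inequalities $\Delta(p,q)\le\|p-q\|_1\le\sqrt{2\Delta(p,q)}$ and $\Delta(p,q)\le2\,\mathrm{KL}(p\|q)$. For product distributions, write $\Delta_i=\Delta(p_i,q_i)$ and $\Delta(S)=\sum_{i\in S}\Delta_i$.

**Lemma A.1** (Finner [4]). *Let $x$ have independent coordinates, and let $\phi_\ell\ge0$ depend only on $x[C_\ell]$. If $\vartheta_\ell>0$ and $\sum_{\ell:\,i\in C_\ell}\vartheta_\ell\le1$ for every $i$, then*
$$\mathbb E\prod_\ell\phi_\ell^{\vartheta_\ell}\le\prod_\ell(\mathbb E\phi_\ell)^{\vartheta_\ell}.$$

**Lemma A.2.** *Suppose that $\operatorname{Var}_\mu f\le v$ for every product distribution $\mu$ on $\mathbf X[S]$. Then $|pf-qf|\le\sqrt{8v\Delta(S)}$ for all product distributions $p,q$ on $\mathbf X[S]$.*

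*Proof.* For $0<s<1$, let $\mu_s$ have marginals $\mu_{s,i}=(1-s)p_i+sq_i$, and put $\psi_i=(q_i-p_i)/\mu_{s,i}$. Under $\mu_s$, the $\psi_i$ are independent and centered, with variances at most $\Delta_i/\min\{s,1-s\}$. Hence
$$\Big|\frac d{ds}\mu_sf\Big|=\Big|\operatorname{Cov}_{\mu_s}\Big(f,\sum_i\psi_i\Big)\Big|\le\sqrt{\frac{v\Delta(S)}{\min\{s,1-s\}}}.$$
Integrating over $s$ gives the claim. ∎

We realize the process by giving each row an independent i.i.d. list of outcomes. The $k$th visit to a row uses its $k$th entry.

**Lemma A.3.** *There are random variables $\xi_i\ge0$ with $\mathbb E\xi_i\le\zeta$ such that the following holds. For every row $p$ of variable $i$ and every $k\ge0$, the empirical distribution after $k$ visits satisfies*
$$\Delta(p,\widehat p_k)\le\frac\kappa{k+1}+\xi_i .$$

*Proof.* The case $k=0$ holds because $\Delta\le2\le\kappa$. Put $s=\zeta/(12(n+2)N)$. The method of types [3, Theorem 11.2.1] gives $\Pr(\mathrm{KL}(\widehat p_k\|p)>y)\le(k+1)^ne^{-ky}$. Sum this over $k\ge1$, with $ky=(n+2)\log(k+1)+\log(1/s)$. Except with probability $s$, every $k\ge1$ then satisfies
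$$\Delta(p,\widehat p_k)\le\frac{4\big((n+2)\log(k+1)+\log(1/s)\big)}{k+1}\le\frac\kappa{k+1}+4(n+2)s.$$
The last step uses $\log(k+1)\le\log(1/s)+s(k+1)$. Let $\xi_i$ be $4(n+2)s$, plus $2$ if this bound fails for some row of $i$. Then $\mathbb E\xi_i\le4(n+2)s+2Ns\le\zeta$. ∎

### A.2. Proof of Theorem 4.2

Index the pairs $(j,h)$ by $\ell$, and put $c_\ell=\rho_j\gamma^h$. Every envelope satisfies
$$|V(x)-V(x')|\le\sum_\ell c_\ell\,\mathbf 1\{x[C_\ell]\ne x'[C_\ell]\}.\tag{3}$$
Couple $p$ and $q$ so that coordinate $i$ differs with probability at most $\sqrt{\Delta_i}\le\theta/W+W\Delta_i/\theta$. The two states then differ on $C_\ell$ with probability at most
$$\theta|C_\ell|/W+\min\{1,W\Delta(C_\ell)/\theta\}.$$
Since $\sum_\ell c_\ell|C_\ell|=W$, this proves (1) for the second choice of $r_h$.

Now take the first choice. Delete from $F$ all terms with $r_h\Delta(C_\ell)>1$. This lowers $V$ pointwise by an amount between zero and the sum of their $c_\ell$. So it changes $pV-qV$ by at most that sum, which is their contribution to (1).

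From now on, $V$, $F$ and all sums refer to the remaining terms. Define
$$\alpha_\ell=\rho_j\gamma^{2h},\qquad u_i=\sum_{\ell:\,i\in C_\ell}\alpha_\ell,\qquad D=\sum_iu_i\Delta_i=\sum_\ell\alpha_\ell\Delta(C_\ell).$$
Note that $u_i\le H$ and $\sum_\ell c_\ell^2/\alpha_\ell\le H$. We must show that $|pV-qV|\le\theta+\Lambda D/\theta$.

**Step 1: variables of small weight.** Let $S$ be a set of variables with $u_i\le\tau$. Freeze the other coordinates and draw $x[S]$ from any product distribution $\mu$. For fixed $\mathbf a,\omega$, put $\bar f_\ell=f_\ell-\mu f_\ell$ and $\bar F=\sum_\ell c_\ell\bar f_\ell$.

Apply Lemma A.1 to the terms that meet $S$, with $\vartheta_\ell=\alpha_\ell/\tau$ and $\phi_\ell=\exp(\lambda c_\ell\bar f_\ell/\vartheta_\ell)$. By Hoeffding's lemma, for every real $\lambda$,
$$\log\mathbb E_\mu e^{\lambda\bar F}\le\sum_\ell\frac{\lambda^2c_\ell^2}{8\vartheta_\ell}\le\frac{\lambda^2\tau H}8 .$$
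This is a weighted form of the concentration of read-$k$ families [6]. It gives $\Pr_\mu(\bar F^2>y)\le2e^{-2y/(\tau H)}$. A union bound over $A^H$ and integration over $y$ yield
$$\mathbb E_\mu\max_{\mathbf a}\bar F^2\le\frac{\tau H}2\big(1+\log(2|A|^H)\big)\le\tau G .$$

Let $V^\mu=\max_\pi\mathbb E_\omega\,\mu F(\cdot,\pi(\omega),\omega)$. This does not depend on $x[S]$, and $|V-V^\mu|\le\mathbb E_\omega\max_{\mathbf a}|\bar F|$. By Jensen's inequality,
$$\operatorname{Var}_\mu V\le\mathbb E_\mu(V-V^\mu)^2\le\tau G.\tag{4}$$

**Step 2: dyadic groups.** Let $d=\lceil\log_2(16GH/\theta^2)\rceil$. For $1\le s\le d$, define
$$S_s=\{i:H2^{-s}<u_i\le H2^{1-s}\},\qquad D_s=\sum_{i\in S_s}u_i\Delta_i.$$
We change the marginals from $p_i$ to $q_i$ one group at a time. By (4) and Lemma A.2, for any values of the other coordinates, group $S_s$ changes the mean of $V$ by at most
$$\sqrt{8H2^{1-s}G\Delta(S_s)}\le4\sqrt{GD_s}.$$
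By Cauchy–Schwarz, these groups together contribute at most $4\sqrt{GdD}$.

**Step 3: the remaining variables.** These have $u_i\le H2^{-d}$. Freeze all other coordinates and restrict $p,q$ to this group. By (4), both $|pV-V^p|$ and $|qV-V^q|$ are at most $\sqrt{H2^{-d}G}\le\theta/4$. Lemma A.2 with $v=1/4$, applied to each $f_\ell$, gives
$$|V^p-V^q|\le\sum_\ell c_\ell\sqrt{2\Delta(C_\ell)}\le\sqrt{2HD}\le2\sqrt{GdD}.$$

Adding the contributions of Steps 2 and 3,
$$|pV-qV|\le\theta/2+6\sqrt{GdD}\le\theta+18GdD/\theta=\theta+\Lambda D/\theta.\qquad∎$$

### A.3. Value functions are close to envelopes

From here on, $\theta$ has the value chosen in Section 5.1.

**Lemma A.4.** *Each of $V^*$ and $\widehat V_t/H$ is the sum of an envelope and a function with values in $[0,\theta]$.*

*Proof.* Fix the relevant transition tables. For every time $s<H$ and every row, draw an independent outcome, and let $\omega$ collect these outcomes. Let $\Pi$ consist of the maps in which $a_s$ depends only on outcomes for times before $s$.

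For each fixed initial state, the first $H$ actions of an optimal policy are given by a member of $\Pi$. No member can beat the optimum, because its information is independent of future transition noise. By induction on $s$, the value $x_s[C_{j,h}]$ is a function of $x_0[C_{j,h+s}]$, the actions and $\omega$.

For $V^*$, the maximal return over the first $H$ steps is therefore an envelope. The remainder lies in $[0,\gamma^H/(1-\gamma)]\subseteq[0,\theta]$.

For $\widehat V_t$, note that term $(j,h)$ of (2) depends on the state only through $x[C_{j,h+1}]$. Hence
$$R+b_t=\sum_j\sum_{h=0}^H\rho_j\gamma^hR_{j,h}(x[C_{j,h}],a),\qquad R_{j,h}\in[0,1].$$
At time $s$, term $(j,h)$ has discounted weight $\rho_j\gamma^{h+s}$ and depends on $x_0[C_{j,h+s}]$. Keep the terms with $h+s<H$. For each $j$, at most $H$ of them share a value of $h+s$, so their maximal expected sum is $H$ times an envelope. The other terms are nonnegative and total at most
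$$\sum_{u\ge H}(u+1)\gamma^u\le\frac{2H\gamma^H}{(1-\gamma)^2}\le H\theta.\qquad∎$$

### A.4. The model is nearly optimistic

Put
$$\xi=H\sum_j\sum_{h<H}\rho_j\gamma^hr_h\sum_{i\in C_{j,h}}\xi_i,\qquad\text{so that}\qquad\mathbb E\xi\le H\Psi\zeta=\delta\eta/2.$$
Theorem 4.2 and Lemmas A.3 and A.4 give, for all $t,x,a$,
$$\gamma|(\widehat P_t-P)V^*(x,a)|\le2\theta+b_t(x,a)+\xi/H,\tag{5}$$
$$\gamma|(\widehat P_t-P)\widehat V_t(x,a)|\le H\big(2\theta+b_t(x,a)\big)+\xi.\tag{6}$$
Let $\widehat T_t$ be the Bellman operator of the model. By (5), $\widehat T_tV^*\ge V^*-\eta-\xi$. Iterating this monotone contraction gives
$$\widehat V_t\ge V^*-\frac{\eta+\xi}{1-\gamma}.\tag{7}$$

### A.5. The effect of one update

Write $k_{t,i}=k_{t,i}(x_t,a_t)$ and $\bar b_t=b_t(x_t,a_t)$. The update changes only one row of variable $i$. That row moves by at most $2/(k_{t,i}+1)$ in $L_1$, and hence by at most $\kappa/(k_{t,i}+1)$ in $\Delta$. By Theorem 4.2 and Lemma A.4, at every $(x,a)$,
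$$\gamma|(\widehat P_t-\widehat P_{t+1})\widehat V_t(x,a)|\le H(2\theta+\bar b_t).$$
Also $b_t(x,a)-b_{t+1}(x,a)\le\bar b_t$, because $\min\{1,u\}-\min\{1,u'\}\le\min\{1,u-u'\}$ for $u\ge u'\ge0$. Thus $\widehat T_{t+1}\widehat V_t\ge\widehat V_t-(H+1)(2\theta+\bar b_t)$, and so
$$\widehat V_{t+1}\ge\widehat V_t-\frac{(H+1)(2\theta+\bar b_t)}{1-\gamma}.\tag{8}$$

Combine the greedy rule with (6) and (8). Since $2(H+1)\le4H$ and $8H\theta/(1-\gamma)=\eta/2$, we obtain
$$\widehat V_t(x_t)\le\eta+\mathbb E_t\Big[R(x_t,a_t)+\gamma\widehat V_{t+1}(x_{t+1})+\xi+\frac{4H}{1-\gamma}\bar b_t\Big].\tag{9}$$

### A.6. Counting the mistakes

Dropping the caps in (2) gives
$$\frac{4H}{1-\gamma}\bar b_t\le\sum_i\frac{w_i}{k_{t,i}+1},$$
for fixed weights $w_i\ge0$ with sum $w=4H\kappa\Psi/(1-\gamma)$.

Let $k^*=\lceil w/\eta\rceil$. The terms with $k_{t,i}\ge k^*$ contribute at most $\eta$. Call the sum of the other terms $z_t$. Each visit increases the count of its row, so on every trajectory
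$$\sum_tz_t\le Z:=wN(1+\log k^*).$$

Put $Y_t=\mathbb E_t\sum_{s\ge0}\gamma^sz_{t+s}$. The functions $\widehat V_t$ are uniformly bounded, so we may iterate (9). Adding the conditional expectation of (7) gives
$$V^*(x_t)-V_t\le\frac{3\eta+2\mathbb E_t\xi}{1-\gamma}+Y_t.$$
By the maximal inequality for nonnegative martingales, $\sup_t\mathbb E_t\xi\le\eta$ with probability at least $1-\delta/2$. On this event, the first term is at most $\epsilon/2$, so every mistake has $Y_t>\epsilon/2$.

We finish with Garsia's moment argument [5]. For all $t$, we have $\mathbb E_t\sum_{s\ge t}Y_s\le Z':=Z/(1-\gamma)$. Successive conditioning gives
$$\mathbb E\Big(\sum_tY_t\Big)^p\le p!\sum_{t_1\le\dots\le t_p}\mathbb E[Y_{t_1}\cdots Y_{t_p}]\le p!\,(Z')^p.$$
Hence $\mathbb E\exp\big(\sum_tY_t/(2Z')\big)\le2$, and $\sum_tY_t\le2Z'\log(4/\delta)$ with probability at least $1-\delta/2$.

With probability at least $1-\delta$, the number of mistakes is therefore at most
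$$\frac{4Z\log(4/\delta)}{\epsilon(1-\gamma)}=O\left(\frac{\kappa NH^2\min\{\Lambda U,W^2\}}{\epsilon^2(1-\gamma)^4}(1+\log k^*)\log\frac4\delta\right).$$
Substituting $\kappa$, $\Lambda$ and $H$ proves Theorem 5.1. ∎

## Appendix B. The proofs for Section 5.3

### B.1. A gadget with rare contexts

The gadget has a depth $h\ge0$, a bias $\lambda\le1/4$, and $A'\ge2$ local actions. Put $L=m_f^h$. All variables are binary and start at zero.

- There are $L$ *contexts*. At each step, each independently equals $1$ ("fires") with probability $1/L$.
- There are $L$ *leaves*. If context $i$ does not fire, leaf $i$ becomes $0$. Otherwise it becomes $1$ with probability $\frac12+\lambda\mathbf 1\{a=\sigma_i\}$, where $a$ is the local action and $\sigma_i$ is hidden.
- A complete $m_f$-ary tree computes the XOR of the leaves, one level per step.

The gadget has at most $3L$ variables. Its root at time $t+h+1$ depends only on the contexts and action at time $t$, and on fresh noise. Exactly one context fires with probability $p_1=(1-1/L)^{L-1}\ge1/e$. We draw the $\sigma_i$ independently and uniformly.

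**Lemma B.1.** *Let $1\le t\le T:=\lfloor LA'/(512\lambda^2)\rfloor$. Given that only context $i$ fires at time $t$, any learner chooses a local action other than $\sigma_i$ with probability at least $7/16$.*

*Proof.* We use the usual bandit change of measure [1]. Fix the other hidden values. The contexts at time $t$ are independent of the rest of the history, so the conditioning does not affect that history.

Let $\mathbb P_a$ be the law when $\sigma_i=a$, and let $\mathbb P_0$ be the law when leaf $i$ has no biased action. Context $i$ fires at most $t/L$ times in expectation before time $t$. The divergence from $\mathrm{Ber}(\frac12)$ to $\mathrm{Ber}(\frac12+\lambda)$ is at most $4\lambda^2$. By the chain rule, $\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4\lambda^2t/L$. By Pinsker's and Jensen's inequalities, the probability of choosing $\sigma_i$ is at most
$$\frac1{A'}+\sqrt{\frac{2\lambda^2t}{LA'}}\le\frac9{16}.\qquad∎$$

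The proof is unchanged if the gadget is part of a larger FMDP whose other tables do not involve $\sigma_i$.

We also use an averaging fact. Suppose that each of the steps $1,\dots,T$ is a mistake with probability at least $1/40$ under the random choice of hidden values. Then at least $T/80$ mistakes occur with probability at least $1/80>\delta$. The same must hold for some fixed hidden values.

### B.2. Proof of Theorem 5.2

**Upper bound.** If $\beta\le2$, then $U\le Hm_f$. If $\beta>2$, then for $L=m_f^h$,
$$\gamma^{2h}g_h\le m_fL^{-2/\beta}\min\{m,L\}\le m_f\min\{m,L\}^{1-2/\beta}.$$
The minimality of $H$ gives $\gamma^{-H}=O(H/\epsilon)$, so $L=\widetilde O(\epsilon^{-\beta})$ for $h<H$. Now apply Theorem 5.1.

**Lower bound.** If $\beta\le2$, take $h=0$. Otherwise, take the largest $h$ with $3m_f^h\le m$ and $\gamma^{h+1}\ge20\epsilon$, so that $L=\Theta(\min\{m,\epsilon^{-\beta}\})$. Use one gadget with $A'=|A|$ and $\lambda=5\epsilon/\gamma^{h+1}$. The reward is the value of the root.

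Suppose that only context $i$ fires at a time $t\le T$. Let $q$ be the probability that $a_t\ne\sigma_i$, given the history and $\sigma$. Each action affects only one reward, so $V^*(x_t)-V_t\ge\gamma^{h+1}\lambda q=5\epsilon q$.

By Lemma B.1, $q$ has conditional mean at least $7/16$, so $q\ge1/4$ with conditional probability at least $1/4$. Step $t$ is thus a mistake with probability at least $1/(4e)$. The averaging fact gives
$$\mathcal M=\Omega(T)=\Omega\big(|A|L^{1-2/\beta}\epsilon^{-2}\big).\qquad∎$$

### B.3. Proof of Proposition 5.3

Use the standard rows, with $N=n^{m_f}|A|$. For each $h<H$, make $2kN$ fresh calls at uniformly random pairs $(x,a)$. Build $\widehat P^h$ from the first $k$ samples of each row, filling rows with too few samples arbitrarily. By the Chernoff bound, a row has too few samples with probability at most $e^{-k/4}$.

Put $v_H=0$ and $v_h=\max_a(R+\gamma\widehat P^hv_{h+1})$. Return the policy that is greedy for these values during the first $H$ steps.

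Let $e_h=(\widehat P^h-P)v_{h+1}$. Draw the noise $\omega$ of an evaluation run as in Lemma A.4, independently of the data. Given $\omega$, any policy reaches one of at most $|A|^H$ pairs $(x_h,a_h)$. Telescoping the Bellman equations for both the optimal and the returned policy bounds the loss by
$$\frac{\gamma^H}{1-\gamma}+2\sum_{h<H}\gamma^{h}\,\mathbb E_\omega\max_{\mathbf a\in A^H}|e_h(x_h,a_h)|.$$

Condition on $v_{h+1}$, which is independent of $\widehat P^h$. It is an envelope, by the argument of Lemma A.4. For the analysis, complete each short row of $\widehat P^h$ to $k$ true samples. By (3), this changes $e_h$ in supremum norm by at most $WNe^{-k/4}$ in expectation.

A fixed pair $(x,a)$ now selects $m$ independent lists of $k$ samples. Any cyclic shifts of these lists align them into $k$ independent draws from $P(\cdot\mid x,a)$. Averaging over all shifts gives the product of the empirical rows. As in Hoeffding's treatment of U-statistics [8], Jensen's inequality shows that $e_h(x,a)$ is sub-Gaussian with variance proxy $1/(4k(1-\gamma)^2)$.

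The expected loss is therefore at most
$$\frac{\gamma^H}{1-\gamma}+\frac2{(1-\gamma)^2}\sqrt{\frac{H\log(2|A|)}{2k}}+\frac{2WNe^{-k/4}}{1-\gamma}.$$
Since $W\le Hm_f^H$, some $k$ of order $\epsilon^{-2}(1-\gamma)^{-5}$, up to logarithms, makes this at most $\epsilon$. The number of calls is $2HkN$. ∎

### B.4. Proof of Theorem 5.4

For $\beta\ge2$, we have $U=\widetilde O(\epsilon^{2-\beta})$ and $W=\widetilde O(\epsilon^{1-\beta})$, with logarithms in $1/\epsilon$. Also $N\le2n^{m_f}$. The upper bound follows from Theorem 5.1.

For bounded $\nu$, the lower bound follows from Theorem 5.2. For large $\nu$, we run many gadgets and require the agent to certify that enough of them succeeded. The certificate is checked at a few positions, as in proofs of proximity [7].

**Construction.** Let $h_0$ be the largest integer with $\gamma^{h_0+2}>40\epsilon$. Let $h'\le h_0$ be the largest integer such that $B=m_f^{2h'}$ satisfies $2B\le\nu$. Then $B=\Theta(\min\{\nu,\epsilon^{-2\beta}\})$, and we may assume that $B$ exceeds any given constant.

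Take $B$ independent gadgets with depth $h=h_0-h'$, $A'=2$ and $\lambda=(\log B)/\sqrt B$. Put
$$p_0=(1-1/L)^L,\qquad M=B\Big(\frac{1-p_0}2+p_1\lambda\Big),\qquad K=\lfloor M-\lambda B/50\rfloor.$$
An action consists of one bit for each gadget, together with a string $z\in\{0,1\}^B$ containing exactly $K$ ones. Thus $|A|\le2^{2B}\le2^\nu$.

For each gadget $g$, a test variable becomes $1$ exactly when the current root of $g$ is at least $z_g$. For each ordered tuple of $\sqrt B$ tests, with repetitions allowed, a tree of depth $h'$ computes their AND. The reward is the average of the roots of these trees. Every variable reads at most one action bit.

**Rewards.** Let $Y$ be the number of gadget roots equal to $1$ at time $t+h+1$. At least $(K-Y)_+$ tests then fail, and a suitable $z$ achieves equality. So the best possible reward at time $t+h_0+2$ is
$$\big(1-(K-Y)_+/B\big)^{\sqrt B}.$$
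This reward depends on the actions only through the gadget bits at time $t$ and the string $z$ at time $t+h+1$. Different rewards use different action components, so one policy maximizes the conditional means of all future rewards at once.

Let $X_t\in[0,1]$ be the learner's shortfall in the conditional mean of this reward, given the history at time $t$. It follows that $V^*(x_t)-V_t\ge\gamma^{h_0+2}X_t$.

**The shortfall.** Let $I$ count the gadgets in which exactly one context fires at time $t$ and the action bit is wrong. The probability that a root equals $1$ is:

- $0$, if no context fires;
- $\frac12+\lambda$ or $\frac12$, if one context fires and the bit is right or wrong, respectively;
- within $2\lambda^2$ of $\frac12$, if several contexts fire.

Contexts are independent across gadgets, and roots are independent given the contexts and the action. Hence, under any policy,
$$\mathbb E(Y-M+\lambda I)^2=O(B).$$
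By Chebyshev's inequality, $|Y-M+\lambda I|\le\lambda B/50$ with probability $1-o(1)$ as $B\to\infty$.

A policy that knows the hidden values can ensure $I=0$. It then has $Y\ge K$ with probability $1-o(1)$, and earns expected reward $1-o(1)$.

For the learner and $1\le t\le T$, Lemma B.1 gives $\mathbb EI\ge7B/(16e)\ge B/7$. Therefore $\Pr(I\ge B/14)\ge1/13$. On this event, apart from probability $o(1)$, we have $K-Y\ge\lambda B/50$. The reward is then at most $e^{-\lambda\sqrt B/50}=o(1)$.

For large $B$, we conclude that $\mathbb EX_t\ge1/20$, so $\Pr(X_t\ge1/40)\ge1/40$. By the choice of $h_0$, such a step is a mistake. The averaging fact gives
$$\mathcal M'=\Omega(T)=\Omega\Big(\frac{LB}{\log^2B}\Big)=\Omega\Big(\frac{\epsilon^{-\beta}\sqrt B}{\log^2B}\Big),$$
because $L\sqrt B=m_f^{h_0}=\Theta(\epsilon^{-\beta})$. ∎
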